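# Adaptive bandwidth choice: a short proof and some corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the adaptivity theorem of Politis (2003), in a corrected form. The theorem concerns the rule that chooses the bandwidth of a flat-top kernel by finding the first window of negligible sample autocorrelations. We keep the original two sampling assumptions and exclude degenerate patterns of zero autocorrelations. If the window length is unbounded, we also bound the sampling error within one window. A single argument then gives the stated conclusions for exponential decay and for finite range, and the stated order of magnitude for polynomial decay. The accuracy of the plug-in bandwidth follows in a few lines. The results cannot be proved exactly as printed: counterexamples show that the exact constant for polynomial decay, the case of unbounded windows, and one of the plug-in rates all fail under the printed assumptions.

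**Key words:** Bandwidth Choice, Correlogram, Flat-top Kernels, Plug-in Method, Spectral Estimation.

# 1 Introduction

Let $f$ be a spectral density or a probability density, to be estimated from observations $X_1,\ldots,X_N$. The flat-top estimators of Politis and Romano (1995) keep the empirical Fourier coefficients of $f$ unchanged up to a point $m$, and taper them to zero at $M=2m$. Politis (2003) proposed taking for $m$ the first point after which $K_N$ consecutive normalized coefficients fall below $c\sqrt{\log N/N}$.

We refer to the March 2002 version of that paper, and prefix its theorem and equation numbers with P. Its main result, given in three variants as Theorems P2.2–P2.4, says that the selected $\hat M$ adapts to polynomial decay, to exponential decay, and to a finite range of dependence. Theorem P2.6 deduces rates for a plug-in bandwidth.

Berg and Politis (2009) and Politis (2011) give versions for higher-order spectra and for vector series, and Dai (2022) considers sums of damped cosines. Duval and Kappus (2018) prove oracle inequalities for a related cutoff of the empirical characteristic function.

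The original argument, which Dai follows, treats the decay regimes separately. For infinite range it first locates $\hat m$ beyond the initial lags, and then expands the correlogram at the random lag $\hat m$. The remainder in that expansion is as large as the threshold, so the expansion gives no upper bound on $\hat m$. The plug-in result requires, in addition, bias and variance rates for non-random bandwidths and the method of Lemma 2 of Bühlmann (1996).

The proof below has two probabilistic steps, common to all regimes. At one suitable *non-random* window the rule would stop, so it does not stop late. At the window where it does stop, the true autocorrelations are small, so it does not stop early. The second observation is in the original proof, and comparing a random cutoff with a non-random one is a standard device. The saving comes from applying both to one envelope of the autocorrelations. The same envelope bounds the plug-in error directly.

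Apart from degenerate zeros (Remark 2.2), three printed claims are false, and we prove replacements.

(a) For polynomial decay, the assumptions give the order of $\hat M$, but no asymptotic equivalent. We recover the equivalent when $K_N\to\infty$, under a further condition that holds for Gaussian series with decay exponent $d>1$.

(b) For unbounded $K_N$, an additional bound on the sampling error is needed in all three regimes.

(c) For exponential decay, the relative error of the plug-in bandwidth need not be $O_P(\sqrt{\log N/N})$. For a Gaussian AR(1) series at frequency zero, the correct rate is $(\log N)^{5/2}/\sqrt N$.

Section 2 treats the spectral density and Section 3 the probability density. The proofs are in the appendix. Those of the theorems use no earlier result on the rule. Two standard Gaussian inequalities are quoted, for the examples only.

# 2 Spectral density function

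Let $\{X_n\}$ be strictly stationary with autocovariance $R(k)$, where $0<R(0)<\infty$. For $|k|<N$ let
$$\hat R(k)=N^{-1}\sum_{i=1}^{N-|k|}(X_i-\bar X_N)(X_{i+|k|}-\bar X_N),$$
and let $\hat R(k)=0$ otherwise. Put
$$\rho=R/R(0),\qquad \hat\rho=\hat R/\hat R(0),\qquad \delta=\hat\rho-\rho,\qquad t_N=c\sqrt{\log N/N},$$
where $c>0$ is arbitrary and fixed. We write $U_N\asymp_P V_N$ if both $U_N/V_N$ and $V_N/U_N$ are $O_P(1)$.

## 2.1 Bandwidth selection for flat-top kernels

**EMPIRICAL RULE (Politis, 2003).** *Fix nondecreasing positive integers $K_N=o(\log N)$. Take $\hat M=2\hat m$, where $\hat m$ is the first integer $m\ge1$ for which $|\hat\rho(m+1)|,\ldots,|\hat\rho(m+K_N)|$ are all below $t_N$.*

The original sampling assumptions (P9) and (P10) amount to
$$\delta(k)=O_P(N^{-1/2})\quad\text{uniformly in }k,\tag{1}$$
$$\max_{0\le k<N}|\delta(k)|=O_P(t_N).\tag{2}$$
Here (1) means that the variables $\sqrt N\delta(k)$ are tight, uniformly in $k$. We also use
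$$\max_{1\le k\le K_N}|\delta(s_N+k)|=o_P(t_N)\quad\text{for each non-random sequence }s_N\ge0.\tag{3}$$

**Remark 2.1** For bounded $K_N$, condition (3) follows from (1). For general $K_N=o(\log N)$, it follows by Chebyshev's inequality from the mean-square form of (1), namely $\sup_kE\delta(k)^2=O(1/N)$. A stronger bound than (3) is used in (P23), and is assumed explicitly by Berg and Politis (2009).

The three regimes are as follows, with $k\to\infty$ in the first two.

(i) $\rho(k)=k^{-d}\{b\cos(ak+\theta)+o(1)\}$ for a real $d>1/2$.

(ii) $\rho(k)=\xi^k\{b\cos(ak+\theta)+o(1)\}$ with $0<|\xi|<1$.

(iii) $\rho(k)=0$ for $k>q$, and $\rho(q)\ne0$, where $q\ge1$.

**Condition (Z).** There is a fixed $K$, with $K\le K_N$ for large $N$, such that no $K$ consecutive terms of $\rho(2),\rho(3),\ldots$ vanish. In case (iii) this refers only to $\rho(2),\ldots,\rho(q)$. In cases (i) and (ii), the sequence $b\cos(ak+\theta)$ is not identically zero, and $K\ge2$ unless $\sin a=0$.

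**Theorem 2.1** *Assume (1), (2) and (Z). If $K_N$ is unbounded, assume (3) as well.*

*In case (i), $\hat M\asymp_P(N/\log N)^{1/(2d)}$.*

*In case (ii), $\hat M=A_2(\log N-\log\log N)+O_P(1)$, where $A_2=-1/\log|\xi|$. In particular, $\hat M/(A_2\log N)\to1$ in probability.*

*In case (iii), $P(\hat M=2q)\to1$.*

**Remark 2.2** The models of Theorem P2.2 (with $\xi\neq0$ and $q\ge1$) satisfy (Z) with $K=1$ and $a=\theta=0$. Consider now Theorems P2.3 and P2.4, with a leading term that is not identically zero.

Their assumption $a\ge\pi/K_N$ gives $K_N\ge2$ or $\sin a=0$, provided $a\le\pi$. We do not cover $K_N=1$ with $a>\pi$ and $\sin a\neq0$. There the printed claim can fail: for $a=3\pi/2$ and $\theta=0$, the model of Theorem P2.3 vanishes at all large odd lags.

The restriction on consecutive zeros is automatic if $K_N\to\infty$. For bounded $K_N$ it is necessary, with $K=\lim K_N$. Indeed, by (1), with probability tending to one the rule stops no later than the first window of zeros.

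The exact constant in case (i) is available when the errors are small on average over every window.

**Theorem 2.2** *In case (i) of Theorem 2.1, suppose also that $K_N\to\infty$ and*
$$\sup_{m\ge1}\ \frac1{K_N}\sum_{k=1}^{K_N}|\delta(m+k)|=o_P(t_N).\tag{4}$$
*Let $\gamma=\sup_{k\ge1}|b\cos(ak+\theta)|$ and $A_1=2(\gamma/c)^{1/d}$. Then $\hat M/\{A_1(N/\log N)^{1/(2d)}\}\to1$ in probability.*

For $a=0$, the constant has the form stated by Berg and Politis (2009). We leave open whether an exact constant exists for bounded $K_N$ under stronger assumptions, such as Gaussianity.

## 2.2 Bandwidth selection for second order kernels using flat-top pilots

Fix a frequency $w$, and let $\lambda^T(u)=\min\{1,2(1-|u|)_+\}$. For $p=0,2$ put
$$f_p=\frac1{2\pi}\sum_k|k|^p\cos(kw)R(k),\qquad \tilde f_p=\frac1{2\pi}\sum_k\lambda^T(k/\hat M)\,|k|^p\cos(kw)\hat R(k).$$
We assume $f_0f_2\ne0$, so that the asymptotically optimal bandwidth $h_{opt}$ of a second order kernel is positive and finite. By (P12)–(P14), it is a known multiple of $N^{-1/5}|f_0/f_2|^{2/5}$. The plug-in bandwidth replaces $f_p$ by $\tilde f_p$, so
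$$\frac{\hat h_{opt}}{h_{opt}}=\left|\frac{\tilde f_0\,f_2}{f_0\,\tilde f_2}\right|^{2/5}.\tag{5}$$

**Theorem 2.3** *Assume the conditions of Theorem 2.1, and $f_0f_2\ne0$.*

*In case (i) with $d>3$, $\ \hat h_{opt}/h_{opt}=1+O_P\big((\log N/N)^{(d-3)/(2d)}\big)$.*

*In case (ii), $\ \hat h_{opt}/h_{opt}=1+O_P\big((\log N)^{7/2}/\sqrt N\big)$. The exponent $7/2$ improves to $5/2$ if, for $p=0,2$ and all non-random positive integers $M=O(\log N)$,*
$$S_p(M):=\sum_k\lambda^T(k/M)\,|k|^p\cos(kw)\,\delta(k)=O_P\big(M^{p+1/2}/\sqrt N\big).\tag{6}$$

*In case (iii), $\ \hat h_{opt}/h_{opt}=1+O_P(N^{-1/2})$.*

**Remark 2.3** Theorem P2.6(i) requires $d>6$, and has $d-5$ or $[d-4]$ in place of $d-3$. The rate above is therefore faster. The rate in case (iii) is the printed one. The rate in case (ii) is slower than the printed one, which is false.

## 2.3 Examples and counterexamples

**Proposition 2.1** *Let $\{X_n\}$ be Gaussian and in case (i) with $d>1$, case (ii), or case (iii). Then (1)–(3) hold. Moreover, (4) holds if $K_N\to\infty$, and (6) holds in case (ii).*

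**Proposition 2.2** *Fix any $c>0$.*

*(a) Let $K_N=1$. There is a strictly stationary series satisfying (1) and (2), with $\rho(k)=k^{-2}/16$ for $k\ge1$, such that $\hat M/M_N$ does not tend to 1 in probability for any non-random sequence $M_N$.*

*(b) Let $K_N\to\infty$. For $k\ge1$, let $\rho(k)$ be any one of $k^{-2}/16$, $10^{-k}$ and $1\{k=1\}/8$. There is a strictly stationary series with these autocorrelations, satisfying (1) and (2), such that*
$$\limsup_N P(\hat m\ge N^{1/3}-K_N)\ge1/4.$$

*(c) For a Gaussian AR(1) series with coefficient $\xi\in(0,1)$, and $w=0$, the error $\hat h_{opt}/h_{opt}-1$ is not $o_P\big((\log N)^{5/2}/\sqrt N\big)$.*

Part (a) contradicts Theorem P2.2(i), and part (b) contradicts all three parts of that theorem. These two examples are mixtures of Gaussian processes; we do not claim that they are mixing.

Part (c) contradicts Theorem P2.6(ii). The printed proof uses $Var(\tilde f_2)=O(M/N)$ for a non-random bandwidth $M$. In this example the variance is at least of order $M^5/N$.

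# 3 Probability density function

Now let $R$ be the characteristic function of the marginal density $f$, let $\hat R$ be the empirical characteristic function, and put $\delta=\hat R-R$. The rule becomes
$$\hat m=\inf\{m>0:\ |\hat R(m+s)|<t_N\text{ for }0<s<K_N\},\qquad \hat M=2\hat m,$$
with $K_N$ real. Define $f_p$ and $\tilde f_p$ at a point $x$ as before, with integrals in place of sums and $e^{isx}$ in place of the cosine. Here $h_{opt}$ is a known multiple of $N^{-1/5}|f_0/f_2^2|^{1/5}$. The sampling assumptions are
$$\sup_{0\le s\le N}|\delta(s)|=O_P(t_N),\qquad \sup_{0\le s\le K_N}|\delta(s_N+s)|=o_P(t_N)\tag{7}$$
for each non-random sequence $s_N\ge0$.

**Theorem 3.1** *Assume (7). Suppose that, as $s\to\infty$, either*

*(i) $|R(s)|=s^{-d}\{|b\cos(as+\theta)|+o(1)\}$ with $d>1/2$, or*

*(ii) $|R(s)|=|\xi|^s\{|b\cos(as+\theta)|+o(1)\}$ with $0<|\xi|<1$,*

*where $b\ne0$. Suppose there is a fixed $K\ge\pi/a>0$, with $K\le K_N$ for large $N$, such that $R$ vanishes identically on no interval of length $K$.*

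*Then the corresponding conclusion of Theorem 2.1 holds. If $f_0f_2\ne0$, then $\hat h_{opt}/h_{opt}-1$ is $O_P((\log N/N)^{(d-3)/(2d)})$ in case (i) with $d>3$, and $O_P((\log N)^{7/2}/\sqrt N)$ in case (ii).*

We omit the third case of Theorem P3.2. It requires $R(q)\ne0$ and $R(s)=0$ for $s>q$, which is impossible for a continuous function.

# 4 Appendix: Technical proofs

PROOF OF THEOREM 2.1. Put
$$W(m)=\max_{1\le k\le K_N}|\rho(m+k)|,\qquad \hat W(m)=\max_{1\le k\le K_N}|\hat\rho(m+k)|.$$
Let $g(m)$ be $m^{-d}$, $|\xi|^m$ or $1\{m<q\}$, according to the case. There is a constant $\kappa>0$ such that, for all large $N$,
$$\kappa g(m)\le W(m)\le g(m)/\kappa\qquad\text{for all }m\ge1.\tag{8}$$

The upper bound is immediate. Condition (Z) gives the lower bound for any finite set of values of $m$, which settles case (iii). For large $m$ in cases (i) and (ii), one of the first two lags of the window suffices. Indeed, if $\sin a=0$, then $|b\cos(ak+\theta)|$ is a positive constant. Otherwise $K\ge2$, and for every $x$,
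$$|\sin a|=|\sin(x+a)\cos x-\cos(x+a)\sin x|\le|\cos x|+|\cos(x+a)|.$$

*The rule does not stop late.* Let $m_N$ be the first $m$ with $g(m)\le\kappa t_N/2$. This lag is non-random, so (8) and (3) give $\hat W(m_N)\le t_N/2+o_P(t_N)$. Hence
$$P(\hat m\le m_N)\to1.\tag{9}$$

*The rule does not stop early.* Let $\Delta=\sup_{k\ge0}|\delta(k)|$. Then $\Delta=O_P(t_N)$ by (2), since $\sup_{k\ge N}|\delta(k)|=\sup_{k\ge N}|\rho(k)|=o(t_N)$. As $\hat W(\hat m)<t_N$,
$$\kappa g(\hat m)\le W(\hat m)<t_N+\Delta=O_P(t_N).\tag{10}$$

In case (iii), $m_N=q$ for large $N$, and (10) says that $P(\hat m<q)\to0$. In the other cases $g$ is decreasing and $g(m_N)$ is of exact order $t_N$. So (9) and (10) give $g(\hat m)\asymp_P t_N$. Take $d$-th roots in case (i), and logarithms in case (ii). □

PROOF OF THEOREM 2.2. Put $\mu_N=(\gamma/t_N)^{1/d}$, and fix a small $\epsilon>0$. At $m=\lceil(1+\epsilon)\mu_N\rceil$ we have $W(m)\le\{(1+\epsilon)^{-d}+o(1)\}t_N$. As in (9), it follows that $P(\hat m\le m)\to1$.

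The lags $k$ with $|b\cos(ak+\theta)|>\gamma-\epsilon$ have bounded gaps, because an orbit of a circle rotation returns with bounded gaps to any open set that it meets. For large $N$, these lags therefore occupy a fixed positive fraction of every window. By (4), the window following $\hat m$ contains such a lag $k^*$ with $\delta(k^*)=o_P(t_N)$. Since $|\hat\rho(k^*)|<t_N$ and $k^*\to\infty$ in probability,
$$\{\gamma-\epsilon+o_P(1)\}(k^*)^{-d}\le t_N\{1+o_P(1)\}.$$
By Theorem 2.1, $K_N/\hat m\to0$, so $k^*/\hat m\to1$ in probability. As $\epsilon$ is arbitrary, $\hat m/\mu_N\to1$ in probability. □

PROOF OF THEOREM 2.3. The factors $R(0)$ and $\hat R(0)$ cancel in (5). It therefore suffices to bound the difference between $\tilde\phi_p=2\pi\tilde f_p/\hat R(0)$ and $\phi_p=2\pi f_p/R(0)$. The weight $\lambda^T(k/\hat M)$ lies in $[0,1]$, equals 1 for $|k|\le\hat m$, and vanishes for $|k|\ge2\hat m$. Thus
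$$|\tilde\phi_p-\phi_p|\le|S_p(\hat M)|+\sum_{|k|>\hat m}|k|^p|\rho(k)|.\tag{11}$$

The first term is $O(\hat m^{p+1}\Delta)$. The second is $O(\hat m^{p+1}g(\hat m))$ in case (i), and $O(\hat m^pg(\hat m))$ in case (ii). By (10), the total is $O_P(\hat m^{p+1}t_N)$. Inserting the order of $\hat m$ gives the rate in case (i) and the first rate in case (ii).

In case (ii), the integer $\hat M$ is within $O_P(1)$ of a non-random integer of order $\log N$. So, outside an event of arbitrarily small probability, it takes one of boundedly many non-random values. Applying (6) to each of them makes both terms of (11) $O_P((\log N)^{p+1/2}/\sqrt N)$.

In case (iii), on the event $\hat m=q$ the second term vanishes. The first involves finitely many lags, so it is $O_P(N^{-1/2})$ by (1). □

PROOF OF PROPOSITION 2.1. We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian vector $Y$, a matrix $G$ and $x>0$,
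$$P\big\{|Y'GY-\mathrm{tr}\,G|>C_0(\|G\|_F\sqrt x+\|G\|x)\big\}\le2e^{-x}.$$
Here $C_0$ is an absolute constant, and $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and operator norms.

Let $X=(X_1,\ldots,X_N)'$ be centered Gaussian with any covariance matrix $\Gamma$, and let $H$ be the projection that subtracts the sample mean. For weights $v_0,\ldots,v_{N-1}$ we have $\sum_kv_k\hat R(k)=X'HAHX$. The matrix $A$ has $v_0/N$ on its diagonal and $v_k/(2N)$ on its $k$-th off-diagonals, so $\|A\|_F\le|v|_2/\sqrt N$ and $\|A\|\le|v|_1/N$. Also,
$$A-HAH=(I-H)A+HA(I-H)$$
is a sum of two matrices of rank at most one and norm at most $\|A\|$.

Put $\bar\Gamma(k)=N^{-1}\sum_{u=1}^{N-k}\Gamma_{u,u+k}$, so that $\mathrm{tr}(A\Gamma)=\sum_kv_k\bar\Gamma(k)$. Take $G=\Gamma^{1/2}HAH\Gamma^{1/2}$. For $x\ge1$ we obtain, with probability at least $1-2e^{-x}$,
$$\Big|\sum_kv_k\{\hat R(k)-\bar\Gamma(k)\}\Big|\le C_1\|\Gamma\|\big(|v|_2\sqrt{x/N}+|v|_1x/N\big),\tag{12}$$
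where $C_1$ is absolute.

For the series in the proposition, $\|\Gamma\|\le\sum_k|R(k)|<\infty$ and $\bar\Gamma(k)=R(k)+O(1/N)$ uniformly. Lags $k\ge N$ have $\delta(k)=O(1/N)$ and can be ignored. Since $|\hat\rho|\le1$ and $\hat R(0)-R(0)=O_P(N^{-1/2})$,
$$\sup_k\big|\hat\rho(k)-\hat R(k)/R(0)\big|=O_P(N^{-1/2}).$$

Apply (12) to single lags, with a union bound where needed. Fixed $x$ gives (1), $x=2\ln N$ gives (2), and $x=\sqrt{\ln N}$ gives (3).

For (4), take $x=2\ln N$ and all vectors of signs supported on a window. There are at most $N2^{K_N}=N^{1+o(1)}$ of them. The left side of (4) is therefore $O_P(t_N/\sqrt{K_N}+N^{-1/2})$.

For (6), apply (12) with fixed $x$ to the weights in $S_p(M)$, which have $|v|_2=O(M^{p+1/2})$. Then use the identity
$$\hat R(0)\delta(k)=\hat R(k)-R(k)-\rho(k)\{\hat R(0)-R(0)\}$$
and the bound $\sum_kk^2|\rho(k)|<\infty$. □

PROOF OF PROPOSITION 2.2. *Construction for (a) and (b).* We plant errors of the size allowed by (2) at random lags, so that (1) does not detect them.

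Let $R=\rho$ be one of the three sequences; each has $\sum_{k\ge1}R(k)\le1/8$. By (12), there is a constant $B$, depending only on $c$, such that whenever $\|\Gamma\|\le3/2$,
$$P\Big\{\max_{k<N}|\hat R(k)-\bar\Gamma(k)|>Bt_N\Big\}\le2/N.$$
Choose integers $N_j$ with $N_{j+1}\ge N_j^2$, as large as needed below, and write $\tau_j=t_{N_j}$. Let $\psi_j$ be random functions on the positive lags, specified later, such that for all $k$,
$$|\psi_j(k)|\le4(B+2)\tau_j,\qquad \psi_j(k)=0\text{ if }k>N_j^{1/3},\qquad P\{\psi_j(k)\ne0\}\le2^{-j}.\tag{13}$$
Let $\sigma_j$ be the periodic function on $\mathbf Z$ that takes $2N_j$ consecutive values $+1$ and then $2N_j$ values $-1$. Give these functions uniformly random phases, independent of each other and of the $\psi_j$.

Conditionally on all of these, let $\{X_u\}$ be centered Gaussian with unit variances and
$$Cov(X_u,X_{u+k}\mid\sigma,\psi)=R(k)+\sum_j\sigma_j(u)\psi_j(k),\qquad k\ge1.$$
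If $N_1$ is large, the absolute off-diagonal entries of each row sum to at most $1/2$. So this is a valid covariance, and $\|\Gamma\|\le3/2$. Because the phases are uniform, the unconditional series is strictly stationary with autocovariance $R$.

Put $Z_N=\hat R-\bar\Gamma$, where $\Gamma$ is the conditional covariance. By (12), $Z_N(k)=O_P(N^{-1/2})$ uniformly in $k$. In particular $\hat R(0)=1+O_P(N^{-1/2})$. Hence, with a remainder that is uniform over $1\le k<N$,
$$\hat\rho(k)=R(k)+\sum_j\psi_j(k)\,\frac1N\sum_{u=1}^{N-k}\sigma_j(u)+Z_N(k)+O_P(N^{-1/2}).\tag{14}$$

The $j$-th term of the sum is at most $|\psi_j(k)|\min(1,2N_j/N)$ in absolute value. The quantities $\tau_j\min(1,N_j/N)$ are at most $t_N$. They increase at least geometrically while $N_j\le N$, and decrease at least geometrically afterwards. So the sum is $O(t_N)$, which proves (2).

For each $k$, with probability at least $1-2^{-J}$ all terms with $j>J$ vanish. The first $J$ terms total $O(1/N)$, uniformly in $k$. This proves (1).

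Now take $N=N_j$. The terms other than the $j$-th total $o(\tau_j)$. The event $E_j=\{\sigma_j(1)=\cdots=\sigma_j(N_j)=1\}$ has probability above $1/4$ and is independent of $\psi_j$. On $E_j$, (14) becomes
$$\hat\rho(k)=R(k)+\psi_j(k)+Z_N(k)+o_P(\tau_j),\tag{15}$$
where $\max_k|Z_N(k)|\le B\tau_j$ with probability tending to one.

*Part (a).* Define $x_j$ by $(2x_j)^{-2}/16=(B+2)\tau_j$, and let $U_j$ be uniform on the integers in $[x_j,2x_j]$. Set $\psi_j(U_j)=-R(U_j)$, and $\psi_j=0$ elsewhere. Then (13) holds if the $N_j$ are large enough.

On $E_j$, apart from an event of vanishing probability, (15) gives $\hat\rho(k)>\tau_j$ for all $1\le k<U_j$. It also gives $|\hat\rho(U_j)|<\tau_j$, because $Z_N(U_j)=O_P(N^{-1/2})$ by (12), applied conditionally. Thus $\hat m=U_j-1$ there. Each of the events $\hat m\le5x_j/4$ and $\hat m\ge7x_j/4$ therefore has probability at least $1/16-o(1)$, which proves (a).

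*Part (b).* Arrange that $K_{N_j}\ge2^j$, and let $U_j$ be a uniform residue modulo $K_{N_j}$. Set $\psi_j(k)=(B+2)\tau_j$ for the lags $k\le N_j^{1/3}$ congruent to $U_j$, and $\psi_j=0$ elsewhere. Then (13) holds.

Every window inside $[1,N_j^{1/3}]$ contains one of these lags. On $E_j$, apart from an event of vanishing probability, $\hat\rho>\tau_j$ at all of them by (15). So the rule cannot stop at any such window.

*Part (c).* Put $r_N=(\log N)^{5/2}/\sqrt N$, and suppose that $\hat h_{opt}/h_{opt}-1=o_P(r_N)$. Proposition 2.1 and (11) show that $\tilde f_0-f_0=O_P(t_N\log N)=o_P(r_N)$, and that $\tilde f_2\to f_2>0$ in probability. Then (5) forces $\tilde f_2-f_2=o_P(r_N)$.

Let $Q$ be the estimator $\tilde f_2$ computed with a non-random $M$ of exact order $\log N$. Then $Q=X'HAHX$, with $v_k=\pi^{-1}k^2\lambda^T(k/M)$. Here $\|A\|_F^2=\sum_k(N-k)v_k^2/(2N^2)$ is of exact order $M^5/N$, while $\|A-HAH\|_F=O(M^3/N)$. The eigenvalues of $\Gamma$ are at least $\alpha=2\pi\min f>0$. So
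$$Var(Q)=2\|\Gamma^{1/2}HAH\Gamma^{1/2}\|_F^2\ge2\alpha^2\|HAH\|_F^2,$$
which is at least of order $M^5/N$, that is, of order $r_N^2$.

By Carbery and Wright (2001), any nonzero quadratic polynomial $V$ in Gaussian variables satisfies $P\{|V|\le\epsilon(EV^2)^{1/2}\}\le C_2\sqrt\epsilon$, with $C_2$ absolute. Taking $V=Q-f_2$, we get $P(|Q-f_2|\le\epsilon_Nr_N)\to0$ whenever $\epsilon_N\to0$. But by Theorem 2.1, with probability at least $1/2$, $\hat M$ takes one of boundedly many such values $M$. This contradicts $\tilde f_2-f_2=o_P(r_N)$. □

PROOF OF THEOREM 3.1. Let $W(m)=\sup_{0\le s\le K_N}|R(m+s)|$, and define $\hat W$ likewise. Let $g(m)$ be $(1+m)^{-d}$ or $|\xi|^m$. Then (8) holds for all real $m\ge0$. For large $m$, this is because $[m,m+K]$ contains a point where $|\cos(as+\theta)|=1$. For bounded $m$, it is because $\sup_{0\le s\le K}|R(m+s)|$ is continuous and positive.

Define $m_N$ by $g(m_N)=\kappa t_N/2$. The second part of (7) gives (9). Since $m_N=o(N)$, we may then take $\Delta=\sup_{0\le s\le N}|\delta(s)|$. By continuity $\hat W(\hat m)\le t_N$, so $g(\hat m)=O_P(t_N)$ as in (10). Thus $g(\hat m)\asymp_Pt_N$ as before.

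Finally, (11) with integrals in place of sums gives $\tilde f_p-f_p=O_P(\hat m^{p+1}t_N)$ for $p=0,2$, where $d>3$ in case (i). The stated rates follow. □

## References

[1] Berg, A. and Politis, D.N. (2009), Higher-order accurate polyspectral estimation with flat-top lag-windows, *Ann. Inst. Statist. Math.*, 61, 477–498; arXiv:math/0612681.

[2] Bühlmann, P. (1996), Locally adaptive lag-window spectral estimation, *J. Time Ser. Anal.*, 17, 247–270.

[3] Carbery, A. and Wright, J. (2001), Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbf R^n$, *Math. Res. Lett.*, 8, 233–248.

[4] Dai, D. (2022), An extension to the applicability of adaptive bandwidth choice, arXiv:2206.03011.

[5] Duval, C. and Kappus, J. (2018), An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding, arXiv:1802.05104.

[6] Politis, D.N. (2003), Adaptive bandwidth choice, *J. Nonparametr. Statist.*, 15, 517–533. Statements and numbering are taken from the manuscript of March 18, 2002.

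[7] Politis, D.N. (2011), Higher-order accurate, positive semidefinite estimation of large-sample covariance and spectral density matrices, *Econometric Theory*, 27, 703–744.

[8] Politis, D.N. and Romano, J.P. (1995), Bias-corrected nonparametric spectral estimation, *J. Time Ser. Anal.*, 16, 67–103.

[9] Rudelson, M. and Vershynin, R. (2013), Hanson–Wright inequality and sub-gaussian concentration, *Electron. Commun. Probab.*, 18, no. 82, 1–9.
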